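\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\newcommand{\av}[1]{\vert #1\vert_{vec}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Stationarity of Log-Linear Count Autoregressions\\ and the Role of the Dependence Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The usual stationarity conditions for multivariate Poisson autoregressions do not involve the coupling of the Poisson processes which drive the coordinates. We ask how far this insensitivity extends for the log-linear model with coefficient matrices $A$ and $B$. The answer is governed by the spectral radius $\gamma$ of $\sum_{j\geq 0}\vert A^jB\vert$, where absolute values are taken entrywise. If $\gamma\leq 1$, there is at most one stationary solution for every coupling. For every pair $(A,B)$ with $\gamma>1$, copies of the model can be connected by a normalized network so that the coupling alone decides whether there are zero, one or many non-anticipative stationary solutions. At $\gamma=1$, existence can depend almost arbitrarily on the parameter of a Gaussian copula. We also show that $\vert A\vert_2+\vert B\vert_2<1$ gives existence for all couplings and uniqueness for nondegenerate ones. To get uniqueness for all couplings in dimension $p$, the bound $1$ must be lowered to the order $p^{-1/2}$.
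\end{abstract}

\section{Introduction}
The log-linear Poisson autoregression of \citet{FT} is a standard model for count time series, in particular because its coefficients can have either sign. Its ergodic properties were studied by \citet{WMH} and \citet{DDM}. In the multivariate version of \citet{FSTD}, each coordinate is obtained by evaluating a Poisson process at the current intensity, and the Poisson processes are linked by a copula on their waiting times. These authors obtain a stationary solution when $\vert A\vert_1+\vert B\vert_1<1$, and ergodicity of a perturbed model when $\vert A\vert_2+\vert B\vert_2<1$. \citet{DT} allow any joint law for the Poisson processes. They weaken the first condition to a spectral radius condition on the absolute values of the coefficients, and they observe that it cannot be compared with the Euclidean one. Their method was extended to infinite memory by \citet{KCV} and applied to networks by \citet{AF}.

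As \citet{DT} and \citet{AF} point out, their stability results make no use of the joint law of the Poisson processes, which is called the dependence structure. For the linear model with a positive intercept this is in the nature of things, since the spectral radius condition is also necessary for an integrable stationary solution. For the log-linear model the conditions are only sufficient. One may then ask whether the dependence structure can have any effect on stationarity, and whether the absolute values, which discard all cancellations between coefficients, are more than an artifact of the proof. We have not found these questions in the literature.

Both have a positive answer. We identify the exact condition under which a model and all its network extensions have at most one stationary solution for every dependence structure. When $A$ is diagonal, it is the condition of \citet{DT} with its boundary included. Beyond this threshold, the dependence structure can suppress the cancellations and prescribe the number of solutions. On the other hand, cancellations can be exploited under a mild nondegeneracy assumption. In that case we obtain a unique solution of the unperturbed model under a single condition which contains both the spectral and the Euclidean ones.

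Section \ref{GEN} gives the existence and uniqueness results. Section \ref{DEP} contains the converse, the order of the best constant in conditions based on operator norms, and the case of Gaussian copulas. Two lemmas on Poisson processes are deferred to an appendix.

\section{General result}\label{GEN}

\subsection{Model and notations}
For $1\leq r\leq\infty$, $\vert\cdot\vert_r$ is the $\ell_r$-norm or the corresponding operator norm. We write $\av{M}$ for the entrywise absolute value of a vector or a matrix, $\preceq$ for the entrywise order and $\rho$ for the spectral radius. Scalar functions, such as $x^+=\max(x,0)$, act on vectors coordinatewise.

Let $(N^{(t)})_{t\in\Z}$ be i.i.d.\ copies of $N=(N_1,\ldots,N_p)$, where each $N_i$ is a Poisson process on $\R_+$ with intensity $1$. The \emph{dependence structure} is the law of $N$, which is otherwise arbitrary. We set $N(\lambda)=(N_i(\lambda_i))_{i\leq p}$. Given $d\in\R^p$ and two real $p\times p$ matrices $A$ and $B$, the model is
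\begin{equation}\label{model}
Y_t=N^{(t)}(\lambda_t),\quad \lambda_t=\exp(\mu_t),\quad \mu_{t+1}=d+A\mu_t+Bu_t,\quad u_t=\log(1+Y_t).
\end{equation}
We only consider one lag. Indeed, a model with $q$ lags is the first block $X^1=\mu$ of the model $X^j_{t+1}=d\1_{\{j=1\}}+A_jX^1_t+B_ju_t+X^{j+1}_t$, $1\leq j\leq q$, with $X^{q+1}=0$, which has the form (\ref{model}) in dimension $pq$. Throughout the paper we assume that $\rho(A)<1$, and we set
$$\Psi_j=A^{j-1}B,\qquad \Gamma=\sum_{j\geq 1}\av{\Psi_j},\qquad \gamma(A,B)=\rho(\Gamma).$$

A \emph{stationary solution} is a process $(\mu_t)_{t\in\Z}$, possibly defined on an enlarged probability space, which satisfies (\ref{model}) and is such that $(\mu_t,N^{(t)})_{t\in\Z}$ is stationary and $N^{(t)}$ is independent of $\mathcal F_{t-1}=\sigma(\mu_s,N^{(s-1)}:s\leq t)$. No moment is assumed. The marginal laws of stationary solutions are exactly the invariant laws of the Markov chain $(\mu_t)$. A solution is \emph{non-anticipative} if $\mu_t$ is a.s.\ a measurable function of $(N^{(s)})_{s<t}$. Such a solution is ergodic.

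\subsection{Iterated random maps and the two-point chain}
Write (\ref{model}) as $\mu_{t+1}=f_t(\mu_t)$ and set $f_s^t=f_t\circ\cdots\circ f_s$. The \emph{two-point chain} moves from $(x,x')$ to $(f_t(x),f_t(x'))$. Both chains are Feller, because $f_t$ is a.s.\ continuous at any given point. The next lemma is a version of a classical argument, see \citet{GK}.

\begin{lem}\label{two}
Suppose that every invariant law of the two-point chain is carried by the diagonal. Then (\ref{model}) has at most one stationary solution, and such a solution is non-anticipative.
\end{lem}

\paragraph{Proof of Lemma \ref{two}}
Let $\pi,\pi'$ be invariant laws of $(\mu_t)$ and start the two-point chain from $(X,X')\sim\pi\otimes\pi'$. The Ces\`aro means of its laws have marginals $\pi$ and $\pi'$, so they are tight. Their limit points are invariant, hence carried by the diagonal. Thus $\pi=\pi'$ and $\liminf_n\E[1\wedge\vert f_1^n(X)-f_1^n(X')\vert_1]=0$. By Fubini's theorem, there are integers $n_j$ and deterministic points $x_j$ such that $f_1^{n_j}(X)-f_1^{n_j}(x_j)\to0$ in probability. Every stationary solution then satisfies $\mu_t=\lim_jf_{t-n_j}^{t-1}(x_j)$ in probability. $\square$

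\subsection{Existence and uniqueness}
We consider one assumption on the coefficients and one on the dependence structure.
\begin{description}
\item[A1] Every orbit of the map $F(x)=Ax+Bx^+$ converges to $0$.
\item[A2] For every $\lambda\in\R_+^p$, we have $\P(N(\lambda)=0)>0$.
\end{description}

\begin{theo}\label{pos}
Let $d$ and the dependence structure be arbitrary.
\begin{enumerate}
\item Under {\bf A1}, a stationary solution exists, and every stationary solution satisfies $\E\vert Y_0\vert_1^s<\infty$ for all $s>0$. Assumption {\bf A1} holds if $\gamma(A,B)<1$, or if $\sum_{j\geq1}\vert\Psi_j\vert_r<1$ for some $r\in[1,\infty]$.
\item If $\gamma(A,B)\leq1$, there is at most one stationary solution, and it is non-anticipative.
\item Under {\bf A1-A2}, there is exactly one stationary solution, and it is non-anticipative.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
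\item The condition of \citet{DT} is
\begin{equation}\label{dt}
\rho\left(\av{A}+\av{B}\right)<1.
\end{equation}
It implies $\gamma(A,B)<1$. Indeed, take a positive vector $v$ and $\beta<1$ with $(\av{A}+\av{B})v\preceq\beta v$. Then $\av{B}v\preceq\beta(I-\av{A})v$, so $\Gamma v\preceq(I-\av{A})^{-1}\av{B}v\preceq\beta v$. If $A$ is diagonal, then $\Gamma=(I-\av{A})^{-1}\av{B}$ and the two conditions are equivalent. The case $\gamma<1$ is essentially known, see \citet[Theorem 3.4]{KCV}, and this type of condition goes back to \citet{BM}.
\item In \citet{FSTD}, the successive vectors of waiting times of $N$ are i.i.d.\ with the law of $-\log U$, where $U$ has a copula $C$ as distribution function. Then {\bf A2} means that $C>0$ on $(0,1]^p$, which is true for every copula with a positive density. For such copulas, $\vert A\vert_2+\vert B\vert_2<1$ gives a unique stationary solution, ergodic and with all moments, without any perturbation.
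\item Deducing existence from a deterministic skeleton is an idea of \citet{CT}. The proof of point 3 adapts the coupling after a run of zeros used in dimension one by \citet{WMH} and \citet{DDM}.
\end{enumerate}

\paragraph{Proof of Theorem \ref{pos}}
For $v\succeq0$, set $Q(x)=v^\top\sum_{j\geq0}\av{A^jx}$. The triangle inequality gives
\begin{equation}\label{Q}
Q(Ax+By)\leq Q(x)-v^\top\av{x}+v^\top\Gamma\av{y}.
\end{equation}
\begin{enumerate}
\item If $\gamma<1$, take $v^\top=\1^\top(I-\Gamma)^{-1}$. Then $Q(F(x))\leq Q(x)-\vert x\vert_1$, so the orbits of $F$ are summable. If $\sum_j\vert\Psi_j\vert_r<1$, the same argument applies with $\sum_{j\geq 0}\vert A^jx\vert_r$ in place of $Q(x)$.

Assume {\bf A1}. By compactness of the unit sphere and positive homogeneity of $F$, there is $n_0$ such that the norm of any point is halved within $n_0$ iterations. Since $F$ is Lipschitz, we can then fix $n$ with $\vert F^n(x)\vert_1\leq\vert x\vert_1/2$ for all $x$. Start the chain at $x$ and put $e_t=u_t-\mu_t^+$, so that $\mu_{t+1}=F(\mu_t)+d+Be_t$. For $t\leq n$, we get $\vert\mu_t-F^t(x)\vert_1\leq C(1+\sum_{j<t}\vert e_j\vert_1)$.

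Let $V_s(x)=\exp(s\vert x\vert_1)$ with $s>0$. Lemma \ref{poi} (2.), H\"older's inequality and successive conditionings give $\E V_s(\mu_t)\leq C_sV_s(F^t(x))$ for $t\leq n$. In particular, $\E V_s(\mu_n)\leq C_sV_s(x)^{1/2}\leq(V_s(x)+C_s^2)/2$. Hence
\begin{equation}\label{drift}
\E V_s(\mu_{t+jn})\leq2^{-j}C_sV_s(F^t(x))+C_s^2,\qquad 0\leq t<n,\ j\geq0.
\end{equation}
The laws of the $\mu_t$ are therefore tight, and the Feller property yields an invariant law. For any invariant law $\pi$ and any $a>0$, letting $j\to\infty$ in (\ref{drift}) shows that $\int(V_s\wedge a)\,d\pi\leq C_s^2$. Thus $\lambda_0$, and then $Y_0$, have moments of all orders.

\item Let $(\mu_t,\mu_t')$ be a stationary two-point chain and $\Delta_t=\mu_t-\mu_t'$. Suppose that the set $I=\{i:\P(\Delta_{i,0}\neq0)>0\}$ is not empty. Let $v\neq0$ be a nonnegative left Perron vector of the submatrix $\Gamma_{I\times I}$, extended by zero. This submatrix has spectral radius at most $1$ and $u_t-u_t'$ vanishes outside $I$, so $v^\top\Gamma\av{u_t-u_t'}\leq v^\top\av{u_t-u_t'}$. Poisson paths are nondecreasing, hence $\E[\av{u_t-u_t'}\mid\mu_t,\mu_t']=\av{g(\mu_t)-g(\mu_t')}$, with $g$ as in Lemma \ref{poi}. By (\ref{Q}),
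$$\E[Q(\Delta_{t+1})\mid\mu_t,\mu_t']\leq Q(\Delta_t)-D_t,\qquad D_t=v^\top\left(\av{\Delta_t}-\av{g(\mu_t)-g(\mu_t')}\right)\geq0.$$
It follows that $\E[\sum_{t\geq0}D_t\mid\mu_0,\mu_0']\leq Q(\Delta_0)<\infty$, so $D_t\to0$ a.s. By stationarity, $D_0=0$ a.s. Since $0<g'<1$, we get $\Delta_{i,0}=0$ a.s.\ whenever $v_i>0$, which contradicts the definition of $I$. So $I$ is empty and Lemma \ref{two} applies.

\item We claim that $\P(\Delta_t\to0)>0$ for every initial value of the two-point chain. As long as the counts of both components vanish, they follow the map $x\mapsto d+Ax$. By {\bf A2}, for any $\varepsilon\in(0,1)$, they reach together the $\varepsilon$-neighborhood of $(I-A)^{-1}d$ with positive probability. Start them in this neighborhood and let $\tau=\inf\{t\geq 0:Y_t\neq Y_t'\}$. On $\{\tau\geq t\}$ we have $\Delta_t=A^t\Delta_0$. Using (\ref{drift}),
$$\P(\tau=t)\leq\E\left[\1_{\{\tau\geq t\}}\vert\lambda_t-\lambda_t'\vert_1\right]\leq\vert A^t\Delta_0\vert_1\,\E[V_1(\mu_t)+V_1(\mu_t')]\leq C\varepsilon\vert A^t\vert_1,$$
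where $C$ depends on neither $t$ nor $\varepsilon$. For small $\varepsilon$ we obtain $\P(\tau=\infty)>0$, which proves the claim. Under an invariant law, Poincar\'e's recurrence theorem gives $\P(\Delta_0\neq0,\ \Delta_t\to0)=0$. Together with the claim, this forces $\Delta_0=0$ a.s. We conclude with Lemma \ref{two} and point 1. $\square$
\end{enumerate}

\section{Influence of the dependence structure}\label{DEP}

\subsection{Notations}\label{nota}
Let $\Pi$ be the law of a Poisson process with intensity $1$. We will build pairs of Poisson processes which coincide outside a given event $E$. Suppose that two point configurations $P$ and $\widetilde P$ have been defined on $E$, and that
\begin{equation}\label{compl}
\P(E,\ P\in\cdot\,)=\P(E,\ \widetilde P\in\cdot\,)=\nu\leq\Pi.
\end{equation}
On $E^c$, take $P=\widetilde P$ with conditional law $(\Pi-\nu)/\P(E^c)$. Then $P$ and $\widetilde P$ both have law $\Pi$. We call this operation \emph{completion}.

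We denote by $R_n$ the $2n\times2n$ matrix whose rows are all equal to $\frac1{2n}(1,-1,\ldots,1,-1)$. It satisfies $\vert R_n\vert_1=\vert R_n\vert_\infty=1$.

\subsection{Network extensions}
A square matrix $W$ is called normalized if $\vert W\vert_1\leq1$ and $\vert W\vert_\infty\leq1$. A \emph{network extension} of $(A,B)$ is a pair $(A\otimes\widetilde W,B\otimes W)$, where $W$ and $\widetilde W$ are normalized and of the same size. In other words, a copy of the model is placed at each node of a network and is fed with signed averages over its neighbors.

Conditions (\ref{dt}) and $\vert A\vert_r+\vert B\vert_r<1$ are inherited by network extensions. For the first one, test the matrix on $v\otimes\1$ with $v$ as in Note 1 above. For the second one, use $\vert M\otimes W\vert_r\leq\vert M\vert_r\vert W\vert_r\leq\vert M\vert_r$. Our main result identifies the weakest inherited condition which guarantees uniqueness for all dependence structures.

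\begin{theo}\label{net}
\begin{enumerate}
\item If $\gamma(A,B)\leq1$, every network extension of $(A,B)$ has at most one stationary solution, for every intercept and every dependence structure.
\item If $\gamma(A,B)>1$ and $m\geq2$, there exist a network extension satisfying {\bf A1} and an intercept with the following property. For each $m_0\in\{0,1,\ldots,m\}$, some dependence structure gives exactly $m_0$ non-anticipative stationary solutions, and their marginal laws are pairwise distinct.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item For diagonal $A$, condition (\ref{dt}) is thus optimal among inherited conditions, up to its boundary and whatever the signs of the coefficients. For instance, let $A=0$ and $B=b\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ with $1/2<b<1/\sqrt2$. Every network extension is a Euclidean contraction, and yet point 2 applies. For a single model, without extensions, $\gamma\leq1$ is not necessary: when $p=1$, $A=0$ and $B<-1$, {\bf A1-A2} always hold.
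\item By Theorem \ref{pos}, the model of point 2 has at least one stationary solution for every dependence structure, and exactly one when the Poisson processes are independent. When $m_0=0$, stationary solutions exist but none is a function of the past noise, as in the example of \citet{Tsi}.
\item Mix the structure obtained for $m_0=2$ with the independent one, with weights $1-\varepsilon$ and $\varepsilon$. Then {\bf A2} holds, but during the first $t$ steps the chain follows the original dynamic with probability at least $(1-\varepsilon)^t$. So in Theorem \ref{pos} (3.), no rate of convergence to equilibrium can hold uniformly in the dependence structure.
\end{enumerate}

\paragraph{Proof of Theorem \ref{net}}
For point 1, we have $\rho(A\otimes\widetilde W)\leq\rho(A)<1$. The matrix $\Gamma$ of the extension is bounded entrywise by $\sum_j\av{\Psi_j}\otimes\av{\widetilde W}^{j-1}\av{W}$. Given $\beta>1$, take a positive vector $v$ with $\Gamma v\preceq\beta v$. The previous matrix sends $v\otimes\1$ to a vector $\preceq\beta v\otimes\1$. Hence the extension has $\gamma\leq1$, and Theorem \ref{pos} (2.) applies.

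The idea for point 2 is that cancellations require several coordinates to respond at the same time. A dependence structure can make each coordinate respond with probability $1/K$, almost $K$ times more strongly, and never together with another coordinate of the same node. A signal then essentially follows a single path in the graph of $\Gamma$. We use parallel lanes which share out all the paths, so that the sum of their absolute weights is attained almost surely and not only on average.

\medskip\noindent\emph{Step 1. A loop with a large weight.}
Choose $\theta\in(0,1)$ and $J$ such that $\theta\rho(\Gamma_J)>1$, where $\Gamma_J=\sum_{j\leq J}\av{\Psi_j}$. For $L\geq1$, set
$$S_L=\sum_{k\geq1}\theta^k\sum_{j_1+\cdots+j_k=L}\av{\Psi_{j_k}}\cdots\av{\Psi_{j_1}}.$$
We have $\theta^k\operatorname{tr}(\Gamma_J^{k+1})\leq\sum_{j\leq J}\sum_{L\leq kJ}\operatorname{tr}(\av{\Psi_j}S_L)$. Since $\limsup_k\operatorname{tr}(\Gamma_J^k)^{1/k}=\rho(\Gamma_J)$, the left side grows exponentially along a subsequence, while the right side has $kJ^2$ terms. We can therefore fix $L,j_0\geq1$ and $i_0,i_1\leq p$ such that
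$$M:=\vert\Psi_{j_0}(i_0,i_1)\vert\,S_L(i_1,i_0)\geq5m/\theta.$$
We put $T=L+j_0$.

\medskip\noindent\emph{Step 2. The network.}
The integers $K\geq p$ and $n\geq1$ and the numbers $\Lambda,s>0$ are chosen in Steps 3 and 4. Consider the pairs $(\ell,a)$ formed by a \emph{layer} $\ell\in\{0,\ldots,T-1\}$ and a \emph{lane} $a\in(\Z/K\Z)^L$. Define a doubly stochastic matrix $V$ by
$$(Vy)_{\ell,a}=y_{\ell-1,a}\quad(\ell\geq1),\qquad(Vy)_{0,a}=K^{-L}\sum_{a'}y_{T-1,a'}.$$
Let $\widetilde V$ be obtained from $V$ by setting to zero the columns of layers $0$ and $L$. It is nilpotent. We take
$$W=V\otimes R_n,\qquad\widetilde W=\widetilde V\otimes\av{R_n},\qquad d=(\log\Lambda)(I-A\otimes\widetilde W)\1.$$
The coordinates of the extension are grouped into \emph{cells} $c=(i,\ell,a)$, where $i\leq p$ is called the type. Each cell has $2n$ coordinates, driven by Poisson processes $N_{c,1},\widetilde N_{c,1},\ldots,N_{c,n},\widetilde N_{c,n}$. The map $F$ of the extension takes its values among the vectors which are constant on cells. On these vectors it coincides with the nilpotent map $A\otimes\widetilde W$, since $R_n\1=0$. So {\bf A1} holds.

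Any solution $\mu_t$ is also constant on cells. Write its value on $c$ as $\log\Lambda+sx_t^c$. Then (\ref{model}) is equivalent to
\begin{equation}\label{red}
x_{t+1}=(A\otimes\widetilde V)x_t+(B\otimes V)y_t,\qquad y_t^c=G_c^{(t)}(x_t^c),
\end{equation}
where
$$G_c^{(t)}(x)=\frac1{2ns}\sum_{b=1}^n\log\frac{1+N_{c,b}^{(t)}(\Lambda e^{sx})}{1+\widetilde N_{c,b}^{(t)}(\Lambda e^{sx})}.$$
We call $x_t^c$ the input and $y_t^c$ the output of the cell. We only use the cells $(i_0,0,a)$, the cells $(i,\ell,a)$ with $1\leq\ell<L$, and the cells $(i_1,L,a)$. In all the others we take $N_{c,b}=\widetilde N_{c,b}$, so that the output is zero. Collecting the types into vectors of $\R^p$, (\ref{red}) gives
\begin{equation}\label{wave}
x_{t+\ell}^{\ell,a}=\sum_{\ell'<\ell}\Psi_{\ell-\ell'}\,y_{t+\ell'}^{\ell',a}\quad(1\leq\ell\leq L),\qquad x_{t+T}^{0,a}=K^{-L}\sum_{a'}\Psi_{j_0}\,y_{t+L}^{L,a'}.
\end{equation}
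In particular, $z_t=\vert x_t^{(i_0,0,a)}\vert$ does not depend on $a$.

\medskip\noindent\emph{Step 3. Ideal outputs.}
Let $\varphi$ be a map from $\{1,\ldots,m\}$ to itself with exactly $m_0$ fixed points. Extend it by $\varphi(0)=1$ and $\varphi(j)=0$ for $j>m$. For $\xi\in\{0,1\}$, let $\Phi_\xi:\R_+\to[0,m]$ be the continuous function which equals $\varphi$ on the integers, is affine on each interval $j+[\frac{1+2\xi}5,\frac{2+2\xi}5]$ with $j$ an integer, and is locally constant elsewhere. It is $5m$-Lipschitz and equals $\varphi(j)$ within distance $1/5$ of $j$. For every $z$, at least one of $\Phi_0(z)$ and $\Phi_1(z)$ is an integer.

At each time $t$, draw independent uniform variables $\sigma_t\in\{-1,1\}$, $\xi_t\in\{0,1\}$ and $U_t\in\Z/K\Z$. A used cell $(i,\ell,a)$ with $\ell\geq1$ is \emph{active} at time $t$ if $a_\ell+U_t\equiv i\pmod K$. Each pair $(\ell,a)$ has at most one active type. For the used cells, set
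$$h_c^{(t)}(x)=\begin{cases}\Phi_{\xi_t}(\vert x\vert)/M&\text{in layer }0,\\ \theta K\chi(x)\1_{\{c\text{ is active at time }t\}}&\text{in layers }1,\ldots,L,\end{cases}$$
where for the moment $\chi(x)=\vert x\vert$. We compute the value $z_{t+T}^*$ given by (\ref{wave}) from $z_t$ when every $G_c^{(t)}$ is replaced by $\sigma_th_c^{(t)}$.

Layer $\ell$ is examined at time $t+\ell$. Only the lanes which are active in layer $L$ contribute. Consider such a lane, with active layers $\ell_1<\cdots<\ell_k=L$ and active types $\iota_1,\ldots,\iota_k=i_1$. Put $\ell_0=0$ and $\iota_0=i_0$. The absolute values of its successive outputs are $o_0=\Phi_{\xi_t}(z_t)/M$ and
$$o_j=\theta K\Big\vert\sum_{j'<j}\sigma_{t+\ell_{j'}}\Psi_{\ell_j-\ell_{j'}}(\iota_j,\iota_{j'})\,o_{j'}\Big\vert,\qquad1\leq j\leq k.$$
By induction, $o_j=O(K^jo_0)$, so the terms with $j'<j-1$ are of lower order and
$$o_k=o_0K^k\Big(\theta^k\prod_{j=1}^k\vert\Psi_{\ell_j-\ell_{j-1}}(\iota_j,\iota_{j-1})\vert+O(1/K)\Big).$$
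The implied constants depend only on $A$, $B$ and $L$. Whatever the values of $U_{t+1},\ldots,U_{t+L}$, the proportion of lanes with these active layers and types is exactly $K^{-k}(1-p/K)^{L-k}$. Moreover, all the outputs of layer $L$ have the same sign $\sigma_{t+L}$. Summing over the finitely many patterns, we get
$$z_{t+T}^*=\vert\Psi_{j_0}(i_0,i_1)\vert\,o_0\left(S_L(i_1,i_0)+O(1/K)\right)=\Phi_{\xi_t}(z_t)+O(1/K),$$
uniformly in $z_t$, in $\varphi$ and in the values of the random variables. Fix $K$ so that the error is at most $1/20$.

The inputs of layers $1,\ldots,L$ in this computation are now bounded by a constant. Take $D\geq\max(K,m+1)$ larger than twice this constant and redefine $\chi(x)=\min(\vert x\vert,(D-\vert x\vert)^+)$. This does not change $z_{t+T}^*$. Each $h_c^{(t)}$ is now nonnegative, $D$-Lipschitz and zero outside $[-D,D]$. The expectation of its Lipschitz constant is at most $\theta$, because $5m/M\leq\theta$ and a cell is active with probability $1/K$.

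\medskip\noindent\emph{Step 4. The dependence structure.}
The computation above composes finitely many Lipschitz maps. So there is $\eta\in(0,1/10]$, not depending on $\varphi$, such that changing each function $\sigma_th_c^{(t)}$ by at most $\eta$ in uniform norm changes the result by at most $1/20$. Let $\Lambda,s,n$ be given by Lemma \ref{real} for $\theta,\eta,D$. The extension and the intercept are now fixed, and they do not depend on $\varphi$.

Apply Lemma \ref{real} to $(h_c^{(t)},\sigma_t)$ in each used cell, with independent additional randomness. This defines an i.i.d.\ sequence $(N^{(t)})$ with Poisson coordinates. The auxiliary variables can be attached to any stationary solution, by drawing them from their conditional law given $N^{(t)}$, independently for different $t$. Every stationary solution thus satisfies
\begin{equation}\label{ret}
\vert z_{t+T}-\Phi_{\xi_t}(z_t)\vert\leq1/10\quad\text{a.s.},
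\end{equation}
with $\xi_t$ independent of $z_t$.

\medskip\noindent\emph{Step 5. Counting the solutions.}
Let $\mathcal Z$ be the set of points within distance $1/10$ of $\{1,\ldots,m\}$. By (\ref{ret}), $z_t\in\mathcal Z$ implies $z_{t+T}\in\mathcal Z$. Given any value of $z_t$, with probability at least $1/2$ we have $\Phi_{\xi_t}(z_t)\in\{0,\ldots,m\}$, and then $z_{t+2T}\in\mathcal Z$. Hence $\P(z_{t+2T}\notin\mathcal Z)\leq\P(z_t\notin\mathcal Z)/2$, and a stationary solution has $z_t\in\mathcal Z$ a.s. The integer $I_t$ nearest to $z_t$ then satisfies $I_{t+T}=\varphi(I_t)$.

If the solution is non-anticipative, then $I_t=\varphi^k(I_{t-kT})$ is a function of $(N^{(t')})_{t'<t-kT}$ for every $k$. By Kolmogorov's zero-one law and stationarity, $I_t$ is a.s.\ equal to a constant $j$, which is a fixed point of $\varphi$. By Lemma \ref{real} (2.), the outputs of layer $0$ are then
\begin{equation}\label{start}
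y_t^c=G_c^{(t)}(j),\qquad t\in\Z.
\end{equation}
Through (\ref{red}), they determine the inputs and outputs of layers $1,\ldots,T-1$ one after the other, and finally the inputs of layer $0$. So each fixed point corresponds to at most one solution.

Conversely, let $j$ be a fixed point, and define $(x_t)$ in this way from (\ref{start}). It is stationary and non-anticipative. The estimates of Steps 3 and 4 give $\vert z_{t+T}-j\vert\leq1/10$ for all $t$. Lemma \ref{real} (2.) then shows that $G_c^{(t)}(x_t^c)=G_c^{(t)}(j)$ in layer $0$, so (\ref{red}) holds. Different fixed points give different laws for $z_0$, hence for $\mu_0$. $\square$

\subsection{Conditions based on operator norms}
Let $c_r(p)$ be the largest $c\leq1$ such that, in dimension $p$, the condition $\vert A\vert_r+\vert B\vert_r<c$ implies uniqueness of the invariant law for every intercept and every dependence structure. The networks of Theorem \ref{net} are very large. A direct construction determines $c_r(p)$ asymptotically within a factor of at most $\sqrt2$.

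\begin{theo}\label{norm}
Let $1\leq r\leq\infty$ and $\kappa=\min(1/r,1-1/r)$. As $p\to\infty$,
$$p^{-\kappa}\leq c_r(p)\leq(2^\kappa+o(1))\,p^{-\kappa}.$$
In particular, $\vert A\vert_r+\vert B\vert_r<1$ gives uniqueness in all dimensions and for all dependence structures if and only if $r=1$ or $r=\infty$.
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item The lower bound holds for all $p$ and comes from (\ref{dt}). Up to the factor $2^\kappa$, an operator norm thus guarantees uniqueness for all dependence structures only when it is small enough to imply (\ref{dt}).
\item The counterexamples in Theorems \ref{net} and \ref{norm} use the general framework of \citet{DT}, and we do not claim that they can be generated by i.i.d.\ vectors of waiting times. For the waiting time copulas of \citet{FSTD}, Theorem \ref{pos} settles uniqueness under the Euclidean condition when $C>0$ on $(0,1]^p$. We leave open the case of the other copulas.
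\end{enumerate}

\paragraph{Proof of Theorem \ref{norm}}
The columns of a matrix $M$ have $\ell_r$-norm at most $\vert M\vert_r$. Hence $\big\vert\av{M}x\big\vert_r\leq\vert M\vert_r\vert x\vert_1\leq p^{1-1/r}\vert M\vert_r\vert x\vert_r$. Applying this also to $M^\top$ and the conjugate exponent, we get $\big\vert\av{M}\big\vert_r\leq p^\kappa\vert M\vert_r$. So $\vert A\vert_r+\vert B\vert_r<p^{-\kappa}$ implies (\ref{dt}), and the lower bound follows from Theorem \ref{pos}.

For the upper bound, fix $b>1$ and $\varepsilon\in(0,1/2)$ with $1+\varepsilon<b(1-\varepsilon)$. Let $H$ be a Hadamard matrix of order $k$, that is, a matrix with entries $\pm1$ and orthogonal columns. In dimension $2k$, take
$$A=0,\qquad B=\frac bk\,H\otimes R_1,\qquad d=(\log\Lambda)\1.$$
We have $\vert H\vert_1=\vert H\vert_\infty=k$ and $\vert H\vert_2=\sqrt k$, so the Riesz--Thorin theorem gives $\vert B\vert_r\leq bk^{-\kappa}$.

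Put $\delta=b(1-\varepsilon)/(2k\Lambda)$ and $I=(\Lambda e^{-3\delta},\Lambda e^{3\delta}]$. Let $\pi$ be the Poisson law with mean $\Lambda e^{-3\delta}$, and let $\mathcal Y$ be the set of integers $y\geq0$ for which $\Lambda\log\frac{y+2}{y+1}$ and $\Lambda\log\frac{y+3}{y+2}$ both lie in $[1-\varepsilon,1+\varepsilon]$. The mean of $\pi$ is within $3b/2$ of $\Lambda$. By concentration of $\pi$, the sum $\sum_{y\in\mathcal Y}\min(\pi(y),\pi(y+1))$ tends to $1$ as $\Lambda\to\infty$, uniformly in $k$. We can thus fix $\Lambda$ so that, for every $k$, some probability $q$ on $\mathcal Y$ satisfies $q(y)\leq(1+\varepsilon)\min(\pi(y),\pi(y+1))$.

Draw $y$ from $q$ and define two configurations, using independent uniform points.
\begin{itemize}
\item $P$ has $y+1$ points to the left of $I$ and a single point in $I$, located in $(\Lambda,\Lambda e^\delta]$.
\item $\widetilde P$ has $y$ points to the left of $I$ and a single point in $I$, located in $(\Lambda e^{-\delta},\Lambda]$.
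\end{itemize}
To the right of $I$, both are continued by an independent Poisson process. Choose $J$ uniformly in $\{1,\ldots,k\}$, and give the $J$th pair of coordinates the processes $(P,\widetilde P)$ or $(\widetilde P,P)$ with equal probabilities. Consider the $i$th pair and the event $E=\{J=i\}$. The laws of $P$ and $\widetilde P$ are mutually singular, so the measure $\nu$ of (\ref{compl}) satisfies
$$\frac{d\nu}{d\Pi}\leq\frac1{2k}\,\frac{(1+\varepsilon)e^{\vert I\vert}}{\Lambda(1-e^{-\delta})}\ \xrightarrow[k\to\infty]{}\ \frac{1+\varepsilon}{b(1-\varepsilon)}<1,$$
where $\vert I\vert$ is the length of $I$. For large $k$, completion gives a dependence structure in which the two processes of every pair other than the $J$th coincide.

Suppose that $\mu_t$ equals $\log\Lambda+x_i$ on the $i$th pair, for each $i$. Then $\mu_{t+1}$ has the same form, with $x_i$ replaced by
$$\pm\frac b{2k}\,H(i,J)\log\frac{1+P(\Lambda e^{x_J})}{1+\widetilde P(\Lambda e^{x_J})}.$$
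The logarithm equals $0$ if $x_J=0$. It equals $\log\frac{y+3}{y+2}$ if $x_J\in[\delta,3\delta]$, and $\log\frac{y+2}{y+1}$ if $x_J\in[-3\delta,-\delta]$. In the last two cases, every new $\vert x_i\vert$ lies in $\frac b{2k\Lambda}[1-\varepsilon,1+\varepsilon]\subset[\delta,3\delta]$. So the disjoint compact sets $\{x=0\}$ and $\{\delta\leq\vert x_i\vert\leq3\delta\text{ for all }i\}$ are both absorbing. By the Feller property, each of them carries an invariant law.

Hadamard matrices of order $k$ exist whenever $k-1$ is a prime congruent to $3$ modulo $4$ \citep{Paley}. By the prime number theorem for arithmetic progressions, we can take $k\leq p/2$ with $k\sim p/2$. Adding $p-2k$ coordinates with zero coefficients, we get $\limsup_pp^\kappa c_r(p)\leq2^\kappa b$. We finally let $b\downarrow1$. $\square$

\subsection{Gaussian copulas}
We now turn to existence, for a dependence structure in common use. For $\alpha\in[0,1]$, let $\mathcal G_\alpha$ be the structure in which the vectors of waiting times are i.i.d.\ and have the Gaussian copula with all correlations equal to $\alpha$. When $\gamma<1$, a stationary solution exists for every $\alpha$. This already fails at $\gamma=1$.

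\begin{theo}\label{gauss}
Let $K_0$ and $K_1$ be disjoint closed subsets of $[0,1]$. There exist $p$, $d$, $A$ and $B$, with $\gamma(A,B)=\rho(\av{A}+\av{B})=1$, such that under $\mathcal G_\alpha$ the model (\ref{model}) has exactly one stationary solution if $\alpha\in K_1$ and none if $\alpha\in K_0$.
\end{theo}

\paragraph{Note.} With fixed coefficients, stationarity can thus be lost and recovered any finite number of times as the correlation increases. In particular, checking it for independent and for identical Poisson processes says nothing about the intermediate cases.

\paragraph{Proof of Theorem \ref{gauss}}
Let $m(\alpha)=\E[(1+N_1(1))(1+N_2(1))]$ under $\mathcal G_\alpha$. This function does not depend on $p$. The variable $1+N_1(1)$ is a nonconstant square integrable function of an i.i.d.\ Gaussian sequence. By Mehler's formula, $m(\alpha)=\sum_{k\geq0}w_k\alpha^k$, where $w_k$ is the squared norm of its Hermite component of degree $k$. So $m$ is continuous and strictly increasing on $[0,1]$. By the Weierstrass theorem, there is a polynomial $P(x)=\sum_{j=0}^nc_jx^j$, with $n\geq1$, such that $P\circ m\leq-1$ on $K_1$ and $P\circ m\geq1$ on $K_0$. For $p=n+3$ and $D>0$, consider the model
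\begin{align*}
\mu_{1,t+1}&=\mu_{2,t+1}=0,\qquad\mu_{3,t+1}=-D+u_{1,t}+u_{2,t},\\
\mu_{j+2,t+1}&=\mu_{j+1,t}+u_{1,t}+u_{2,t}\qquad(2\leq j\leq n),\\
\mu_{p,t+1}&=u_{p,t}+\zeta_t,\qquad\zeta_t=c_0+\frac{e^D}{\log2}\sum_{j=1}^nc_ju_{j+2,t}.
\end{align*}
Here $A$ is strictly lower triangular and $B$ is lower triangular with diagonal $(0,\ldots,0,1)$, so both spectral radii equal $1$. The first $p-1$ coordinates are explicit, with
$$\lambda_{j+2,t}=e^{-D}\prod_{k=1}^j(1+Y_{1,t-k})(1+Y_{2,t-k}),\qquad 1\leq j\leq n.$$
Thus $(\zeta_t)$ is stationary, ergodic and integrable. We have $\E\lambda_{j+2,t}=e^{-D}m(\alpha)^j$ and $\E\lambda_{j+2,t}^2=O(e^{-2D})$. Lemma \ref{poi} (1.) gives $\E\zeta_0=P(m(\alpha))+O(e^{-D})$, uniformly in $\alpha$. Fix $D$ so that $\E\zeta_0<0$ on $K_1$ and $\E\zeta_0>0$ on $K_0$, and write $X_t=\mu_{p,t}$.

Let $\alpha\in K_0$. Since $g(x)>x$, a stationary solution would satisfy $X_{t+1}-X_t\geq\zeta_t+(u_{p,t}-g(X_t))$. The last term is a martingale difference, bounded in $L^2$ by Lemma \ref{poi} (2.). The laws of large numbers then give $X_t\to\infty$ a.s., which is impossible.

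Let $\alpha\in K_1$. Start with $X_0=0$ and the other coordinates in their stationary regime. The $X_t$ are integrable, $\E X_{t+1}=\E g(X_t)+\E\zeta_0$ and $X_{t+1}\geq\zeta_t$. Hence
$$\liminf_{k\to\infty}\frac1k\sum_{t=0}^{k-1}\E[g(X_t)-X_t]=\liminf_{k\to\infty}\frac{\E X_k}k-\E\zeta_0\geq-\E\zeta_0>0.$$
We have $0<g(x)-x\leq\log(1+e^{-x})$. So the event $\{\vert X_t\vert>a\}$ contributes at most $e^{-a}+\E[(1+\vert\zeta_0\vert)\1_{\{\vert\zeta_0\vert>a\}}]$ to each expectation on the left. For large $a$, it follows that $\liminf_kk^{-1}\sum_{t<k}\P(\vert X_t\vert\leq a)>0$. The other coordinates being stationary, the Ces\`aro means of the laws of $\mu_t$ give a mass bounded away from zero to some compact set. For a Feller chain on $\R^p$ without an invariant law, this mass tends to zero for every compact set and every initial law \citep[Theorem 12.1.2]{MT}. So a stationary solution exists, and it is unique by Theorem \ref{pos} (2.). $\square$

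\section{Appendix}

\begin{lem}\label{poi}
Let $Y$ be a Poisson variable with mean $\lambda=e^x$, and let $g(x)=\E\log(1+Y)$.
\begin{enumerate}
\item We have $0<g'(x)<1$, $\ x<g(x)\leq\log(1+e^x)$ and $\vert g(x)-e^x\log2\vert\leq e^{2x}$.
\item For every $s>0$, $\sup_x\E\exp\left(s\vert\log(1+Y)-x^+\vert\right)<\infty$.
\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma \ref{poi}}
\begin{enumerate}
\item We have $\E(1+Y)^{-1}=(1-e^{-\lambda})/\lambda$ and $g'(x)=\lambda\,\E\log(1+\frac1{1+Y})$, which gives the first assertion. The second is Jensen's inequality, applied to $(1+Y)^{-1}$ and to $1+Y$. The third follows from $\1_{\{Y\geq1\}}\log2\leq\log(1+Y)\leq Y\log2$.
\item We may take $s$ to be an integer. Then $\E(1+Y)^s\leq C_s\max(1,\lambda)^s$. From $(Y+1)\cdots(Y+s)\leq s!\,(1+Y)^s$, we also get $\E(1+Y)^{-s}\leq\min(1,s!\,\lambda^{-s})$. Since $e^{x^+}=\max(1,\lambda)$, the result follows. $\square$
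\end{enumerate}

The last lemma shows that, up to a random sign, a suitable coupling can imitate any response whose mean Lipschitz constant is below $1$, with an almost sure error bound.

\begin{lem}\label{real}
Let $\theta\in(0,1)$ and $\eta,D>0$. There exist $\Lambda,s>0$ and $n\geq1$ with the following property. Let $h$ be a random function with finitely many possible values, all nonnegative, $D$-Lipschitz and zero outside $[-D,D]$, and suppose that $\E\operatorname{Lip}(h)\leq\theta$. Let $\sigma$ be a uniform sign independent of $h$. Using additional independent randomness, one can construct Poisson processes $N_1,\widetilde N_1,\ldots,N_n,\widetilde N_n$ with intensity $1$ such that, almost surely, the function
$$G(x)=\frac1{2ns}\sum_{b=1}^n\log\frac{1+N_b(\Lambda e^{sx})}{1+\widetilde N_b(\Lambda e^{sx})}$$
has the two following properties.
\begin{enumerate}
\item $\sup_{x\in\R}\vert G(x)-\sigma h(x)\vert\leq\eta$.
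\item $G(x)=G(x')$ whenever $h$ is constant on $[x-\eta,x+\eta]\cup[x'-\eta,x'+\eta]$.
\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma \ref{real}}
Choose a mesh $\tau\leq\eta$ such that $D/\tau$ is an integer and $D\tau\leq\eta/3$. Then choose $w\in(0,\eta/3]$ such that $\theta_1=\theta+w/\tau<1$.

Let $\overline h$ be the right-continuous integer-valued function which equals $\lfloor h/w\rfloor$ on $\tau\Z$ and moves monotonically between consecutive grid points by unit jumps, placed independently and uniformly. We have $\vert w\overline h-h\vert\leq w+D\tau\leq2\eta/3$ and $0\leq w\overline h\leq D^2$. A grid interval contains at most $1+\tau\operatorname{Lip}(h)/w$ jumps. So the mean measure of the jumps has density at most $\theta_1/w$ on $[-D,D]$. Decomposing $\overline h$ along its level sets, we write it as a sum of indicators of intervals $[\alpha,\beta)$, each jump being an endpoint of exactly one interval. The number of intervals is at most a constant $n_0$ depending only on $D$, $\tau$ and $w$. For $n\geq n_0$, assign the intervals to distinct indices $b\leq n$ by a uniform random injection.

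Fix $\Lambda$ so large that a Poisson variable $y$ with mean $\Lambda$ satisfies
\begin{equation}\label{typ}
\Big\vert\Lambda\log\frac{y+2}{y+1}-1\Big\vert\leq\frac\eta{3D^2}
\end{equation}
with probability greater than $\theta_1$. Put $s=1/(2nw\Lambda)$ and $I=(\Lambda e^{-sD},\Lambda e^{sD}]$. Let $P$ be an independent Poisson process on $\R_+\setminus I$, conditioned on the event that its number $y$ of points to the left of $I$ satisfies (\ref{typ}). Let $\pi_n$ be the probability of this event. As $n\to\infty$, we have $s\to0$, $\vert I\vert\to0$ and $\lim_n\pi_n>\theta_1$.

Let $E_b$ be the event that the index $b$ receives an interval $[\alpha,\beta)$. On $E_b$, if $\sigma=1$, we obtain $N_b$ by adding the point $\Lambda e^{s\alpha}$ to $P$, and $\widetilde N_b$ by adding the point $\Lambda e^{s\beta}$ to $P$. If $\sigma=-1$, we exchange their roles. By symmetry of $\sigma$, the measures $\P(E_b,N_b\in\cdot\,)$ and $\P(E_b,\widetilde N_b\in\cdot\,)$ are equal. Call this measure $\nu$.

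Each jump of $\overline h$ is given to $N_b$ with probability $1/(2n)$. The location of the jump received by $N_b$ thus has a sub-probability density bounded by $\theta_1/(2nw)=\theta_1\Lambda s$. After the change of variable $x\mapsto\Lambda e^{sx}$, the added point has a sub-probability density bounded by $\theta_1e^{sD}$ on $I$. Under $\Pi$, the event of having a single point in $I$, at a given location, has density $e^{-\vert I\vert}$, independently of the points outside $I$. Therefore
$$\nu\leq\theta_1e^{sD+\vert I\vert}\pi_n^{-1}\,\Pi.$$
We fix $n$ so that the constant is at most $1$. This choice does not depend on $h$. Completion, as in Section \ref{nota}, makes $N_b$ and $\widetilde N_b$ Poisson processes which coincide outside $E_b$.

On $E_b$, the two counts at $\Lambda e^{sx}$ are equal unless $x\in[\alpha,\beta)$, in which case they are $y+1$ and $y$, in an order determined by $\sigma$. Since $1/(2ns)=w\Lambda$, we obtain
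$$G(x)=\sigma\,w\overline h(x)\,\Lambda\log\frac{y+2}{y+1},\qquad x\in\R.$$
Point 1 follows from (\ref{typ}). If $h$ equals a constant $a$ on $[x-\eta,x+\eta]$, then $\overline h(x)=\lfloor a/w\rfloor$ because $\tau\leq\eta$. This gives point 2. $\square$

\begin{thebibliography}{99}
\bibitem[Armillotta and Fokianos(2024)]{AF}
M. Armillotta and K. Fokianos. Count network autoregression. \emph{J. Time Series Anal.}, 45, 2024. arXiv:2104.06296.

\bibitem[Br\'emaud and Massouli\'e(1996)]{BM}
P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 24:1563--1588, 1996.

\bibitem[Chan and Tong(1985)]{CT}
K. S. Chan and H. Tong. On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. \emph{Adv. Appl. Probab.}, 17:666--678, 1985.

\bibitem[Debaly and Truquet(2019)]{DT}
Z. M. Debaly and L. Truquet. Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392, 2019.

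\bibitem[Douc et~al.(2013)]{DDM}
R. Douc, P. Doukhan and E. Moulines. Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. \emph{Stochastic Process. Appl.}, 123:2620--2647, 2013.

\bibitem[Fokianos et~al.(2020)]{FSTD}
K. Fokianos, B. St{\o}ve, D. Tj{\o}stheim and P. Doukhan. Multivariate count autoregression. \emph{Bernoulli}, 26:471--499, 2020.

\bibitem[Fokianos and Tj{\o}stheim(2011)]{FT}
K. Fokianos and D. Tj{\o}stheim. Log-linear Poisson autoregression. \emph{J. Multivariate Anal.}, 102:563--578, 2011.

\bibitem[Gy\"ongy and Krylov(1996)]{GK}
I. Gy\"ongy and N. Krylov. Existence of strong solutions for It\^o's stochastic equations via approximations. \emph{Probab. Theory Related Fields}, 105:143--158, 1996.

\bibitem[Khabou et~al.(2025)]{KCV}
M. Khabou, E. A. K. Cohen and A. E. D. Veraart. The Markov approximation of the periodic multivariate Poisson autoregression. arXiv:2504.02649, 2025.

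\bibitem[Meyn and Tweedie(2009)]{MT}
S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem[Paley(1933)]{Paley}
R. E. A. C. Paley. On orthogonal matrices. \emph{J. Math. and Phys.}, 12:311--320, 1933.

\bibitem[Tsirelson(1975)]{Tsi}
B. S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.}, 20:416--418, 1975.

\bibitem[Woodard et~al.(2011)]{WMH}
D. B. Woodard, D. S. Matteson and S. G. Henderson. Stationarity of generalized autoregressive moving average models. \emph{Electron. J. Stat.}, 5:800--828, 2011.
\end{thebibliography}

\end{document}
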